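\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[headings]{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Mk}{\mathfrak{M}}
\newcommand{\uG}{\underline{\Gamma}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Monotone Sharpe ratios under $m$-dependence]{Compounding of monotone Sharpe ratios under $m$-dependent returns}
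\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\v{C}ern\'y, Ruf, and Schweizer have shown that, for independent returns, the maximal squared monotone Sharpe ratio compounds at a rate determined by the local expected utility. We ask how much of this rate is left when discrete-time returns keep a common arbitrage-free marginal law but are only $m$-dependent. Up to a factor of $8$, and without moment assumptions, the worst-case rate is given by a one-period formula in which the ceiling of the local utility is lowered from $1$ to $1/(m+1)$. The upper bound comes from stationary arbitrage-free markets, the lower bound from trading rules that do not use the joint law of returns. For a fixed finite-variance noise with vanishing drift, the formula is asymptotically exact, uniformly in $m$. In particular, for Black--Scholes marginals on $n\to\infty$ dates with cumulative squared Sharpe ratio $K$, the compounding formula remains a lower bound up to the range $m\sim\frac12\sqrt{n/(K\log n)}$, and the constant $\frac12$ is sharp. For square-integrable, arbitrage-free L\'evy models without redundant assets, it survives every fixed range in the high-frequency limit if and only if some locally optimal portfolio has no upward jumps.
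\end{abstract}
\maketitle

\section{Introduction}

Suppose an asset returns $s+1$ or $s-1$ with equal probabilities in each of $n$ periods, where $s>0$ is small. If the returns are independent, the best squared Sharpe ratio available from dynamic trading is $(1+s^2)^n-1$, so performance compounds at a rate of about $s^2$. Now suppose we only know that each return is independent of what happened more than $m$ periods earlier. The squared Sharpe ratio of a constant position can then drop by a factor of $m+1$. Trading once in every $m+1$ periods restores independence but loses the same factor. One might therefore expect the guaranteed rate to be $s^2/(m+1)$. In fact, as $s\downarrow0$ with $2ms\to\alpha<\infty$, it is asymptotic to
\begin{equation}\label{eq:intro}
s^2\quad\text{if }\alpha\le1,\qquad\qquad s^2\Big(\frac2\alpha-\frac1{\alpha^2}\Big)\quad\text{if }\alpha>1.
\end{equation}
To first order, dependence costs nothing until its range reaches $1/(2s)$ periods.

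The general form of \eqref{eq:intro} belongs to the theory of monotone mean--variance (MMV) preferences, where the investor may discard wealth before the Sharpe ratio is computed. Let
\[
\varphi(x)=1-\big((1-x)^+\big)^2
\]
be twice the monotone quadratic utility, and write $\Gamma_n$ for one plus the maximal squared monotone Sharpe ratio over $n$ periods. For independent copies of an arbitrage-free return $X$, the compounding formula of \v{C}ern\'y, Ruf, and Schweizer \cite[Theorem~2.17]{CRS} reads
\begin{equation}\label{eq:CRS}
\frac1n\log\Gamma_n=-\log\Big(1-\max_\lambda\E[\varphi(\lambda X)]\Big).
\end{equation}
Our aim is to find how far the independence assumption can be relaxed before the right-hand side stops being a lower bound, and what replaces it afterwards. The answer is expressed through
\begin{equation}\label{eq:Lambda}
\Lambda_m=-\frac1{m+1}\log\Big(1-(m+1)\max_\lambda\E\Big[\varphi(\lambda X)\wedge\frac1{m+1}\Big]\Big),
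\end{equation}
which reduces to \eqref{eq:CRS} for $m=0$.

After the preliminaries in Subsections~\ref{SS:setup} and~\ref{SS:first}, we prove the following for identically distributed returns with an arbitrage-free marginal law.
\begin{enumerate}[(a)]
\item For every $\varepsilon>0$ there is a stationary, arbitrage-free, $m$-dependent market in which no investor compounds faster than $\Lambda_m+\varepsilon$ (Subsection~\ref{SS:upper}).
\item An explicit trading rule compounds at a rate of at least $\Lambda_m/8$ in every $m$-dependent market. This holds for any number of assets and without moment assumptions (Subsection~\ref{SS:lower}).
\item The factor $8$ can be replaced by $1+o(1)$ under a smallness condition and a Lindeberg-type condition. Both hold, uniformly in $m$, for finite-variance noise with vanishing drift. For any fixed marginal law, we also find the exact limit of $m$ times the worst-case rate as $m\to\infty$ (Subsection~\ref{SS:exact}).
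\end{enumerate}
Section~\ref{S:econ} derives the critical range of dependence for bounded, normal, and heavy-tailed noise, and treats L\'evy models. Section~\ref{S:ex} contains two examples, Section~\ref{S:lit} discusses earlier work, and Section~\ref{S:concl} concludes. The longer proofs are in the appendices.

\section{Worst-case compounding rates}\label{S:main}

\subsection{Markets and admissibility}\label{SS:setup}
There is a risk-free asset of constant value and there are $d$ risky assets, whose returns $X_1,X_2,\ldots$ are adapted to a filtration $(\F_t)$. We take $\F_t$ to be trivial for $t\le0$ and put $R_t=X_1+\cdots+X_t$. A predictable row vector $\vartheta$ of dollar positions has gains $\vartheta\cdot R_t=\sum_{j\le t}\vartheta_jX_j$. As in \cite{CRS}, it is admissible for the horizon $n$ if $\max_{t\le n}(\vartheta\cdot R_t)^-\in L^2$.

By \cite[Proposition~2.3 and Remark~2.4]{CRS}, which go back to \cite{C20} and do not require independence,
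\begin{equation}\label{eq:Gamma}
\frac1{\Gamma_n}=\inf_{\vartheta\text{ admissible}}\E\Big[\big((1-\vartheta\cdot R_n)^+\big)^2\Big],
\end{equation}
and the maximal MMV utility from zero initial wealth is $(\Gamma_n-1)/2$. The reader may take \eqref{eq:Gamma} as the definition of $\Gamma_n\in[1,\infty]$. We call $(1-\vartheta\cdot R)^+$ the \emph{shortfall} of $\vartheta$.

Throughout, $\nu$ is a law on $\R^d$, $X$ is a random vector with this law, $m\ge0$ is an integer, and
\[
M=m+1.
\]
The following is a standing assumption.

\begin{assumption}\label{A:NA}
The law $\nu$ is arbitrage-free: if $\lambda\in\R^d$ and $\lambda X\ge0$ a.s., then $\lambda X=0$ a.s.
\end{assumption}

\begin{definition}
A market belongs to $\Mk(\nu,m)$ if each $X_t$ has law $\nu$ and is independent of $\F_{t-M}$. The worst-case performance and the worst-case compounding rate are
\[
\uG_n(\nu,m)=\inf_{\Mk(\nu,m)}\Gamma_n,\qquad
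\rho_m(\nu)=\inf_{\Mk(\nu,m)}\,\liminf_{n\to\infty}\frac1n\log\Gamma_n .
\]
\end{definition}

The class contains every $m$-dependent sequence with marginal law $\nu$ in its own filtration, whether stationary or not. A \emph{rule} is a strategy in which each $\vartheta_t$ is a fixed Borel function of $X_1,\ldots,X_{t-1}$, the same for all markets in $\Mk(\nu,m)$.

\subsection{First steps}\label{SS:first}
For $q\in(0,1]$, define the \emph{capped local utility}
\begin{equation}\label{eq:U}
U(q)=\sup_{\lambda\in\R^d}\E[\varphi(\lambda X)\wedge q].
\end{equation}
The level $c_q=1-\sqrt{1-q}\in[q/2,q]$ solves $\varphi(c_q)=q$, so $\varphi(x)\wedge q=\varphi(x\wedge c_q)$.

\begin{lemma}\label{L:U}
The supremum in \eqref{eq:U} is attained and $0\le U(q)<q$. For any maximizer $\hl$, the variables
\begin{equation}\label{eq:yu}
y=(\hl X)\wedge c_q,\qquad u=\varphi(y)=2y-y^2
\end{equation}
satisfy $u\le q$, $\E[u]=U(q)$, and $\E[y^2]\le\E[y]\le U(q)$.
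\end{lemma}

\begin{proof}
It suffices to consider $\lambda$ in the linear span of the support of $\nu$. There, $\P[\lambda X<0]>0$ for $\lambda\ne0$. By Fatou's lemma, $\lambda\mapsto\E[(q-\varphi(\lambda X))^+]$ is lower semicontinuous and tends to infinity with $|\lambda|$. Its infimum $q-U(q)$ is therefore attained at some $\hl$. The infimum is at most $q$, by taking $\lambda=0$, and at least $q\,\P[\hl X\le0]>0$. Since $\E[u]$ is finite, $y\in L^2$.

For $\theta\in[0,1]$ we have $\varphi(\theta y)\le\varphi(\theta\hl X)\wedge q$. Hence $2\theta\E[y]-\theta^2\E[y^2]$ is maximal over $[0,1]$ at $\theta=1$. This gives $\E[y^2]\le\E[y]$, and so $U(q)=2\E[y]-\E[y^2]\ge\E[y]$.
\end{proof}

We write $y_t,u_t$ for the variables \eqref{eq:yu} with $X_t$ in place of $X$. Unless another cap is named, $q=1/M$, and we abbreviate
\[
U=U(1/M),\qquad\beta=1-MU\in(0,1],\qquad\Lambda_m(\nu)=\frac1M\log\frac1\beta .
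\]
This agrees with \eqref{eq:Lambda}. By \eqref{eq:CRS}, $\rho_0(\nu)=\Lambda_0(\nu)$.

\subsection{Unfavourable markets}\label{SS:upper}
Gains beyond the bliss point $1$ are worthless in \eqref{eq:Gamma}. A market can exploit this by delivering its best returns in runs of length $M$. A whole run can do no more than remove the shortfall once, so each return in it is worth at most $1/M$. This is the origin of the cap. The construction is carried out in Appendix~\ref{A:upper}.

\begin{theorem}\label{T:upper}
For every $\varepsilon>0$ there is a stationary $m$-dependent sequence with marginal law $\nu$ such that, in its own filtration and for all $n$,
\begin{enumerate}[(1)]
\item the law of $(X_1,\ldots,X_n)$ is equivalent to $\nu^{\otimes n}$, so the market is arbitrage-free;
\item $\log\Gamma_n\le(n+m)(\Lambda_m(\nu)+\varepsilon)$.
\end{enumerate}
In particular, $\log\uG_n(\nu,m)\le(n+m)\Lambda_m(\nu)$ and $\rho_m(\nu)\le\Lambda_m(\nu)$.
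\end{theorem}

\subsection{Trading with delayed stakes}\label{SS:lower}
The optimal strategy of \cite{CRS} takes positions proportional to the current shortfall. It can fail badly already for $m=1$; see Example~\ref{E:myopic}. We parametrize strategies instead by a \emph{stake} $w_t$, which measures the exposure of the squared shortfall to the local utility $u_t$.

\begin{lemma}\label{L:track}
Fix $\lambda\in\R^d$ and $c>0$, and let $y_t=(\lambda X_t)\wedge c$ and $u_t=2y_t-y_t^2$. For a predictable process $w\ge0$, define $Y_0=1$ and
\begin{equation}\label{eq:Y}
Y_t=Y_{t-1}-w_tu_t+w_t\Big(\frac{w_t}{Y_{t-1}}-1\Big)^+y_t^2 .
\end{equation}
If $Y$ stays strictly positive, then $\vartheta_t=w_t\lambda/\sqrt{Y_{t-1}}$ satisfies $1-\vartheta\cdot R_t\le\sqrt{Y_t}$ for all $t$. It is admissible if each $Y_t$ is integrable.
\end{lemma}

\begin{proof}
If the inequality holds at $t-1$, then $y_t\le\lambda X_t$ gives
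\[
1-\vartheta\cdot R_t\le\sqrt{Y_{t-1}}-\frac{w_ty_t}{\sqrt{Y_{t-1}}}.
\]
The square of the right-hand side equals $Y_{t-1}-w_tu_t+w_t(w_t/Y_{t-1}-1)y_t^2\le Y_t$. Admissibility follows from $(\vartheta\cdot R_t)^-\le\sqrt{Y_t}$.
\end{proof}

We call the last term in \eqref{eq:Y} the \emph{penalty}. It vanishes when $w_t\le Y_{t-1}$. The benefit of this parametrization is that the stake can be fixed $M$ periods ahead, which makes it independent of $u_t$, while the position still responds to the latest returns.

\begin{proposition}\label{P:delay}
For every $q\in(0,1)$ and every $n$, one has $\log\uG_n(\nu,m)\ge n(1-q)^mU(q)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{L:track} to the variables \eqref{eq:yu} with cap $q$. Put $Y_t=1$ for $t\le0$ and
\[
w_t=(1-q)^m\,Y_{t-M}.
\]
Suppose $Y_j\ge(1-q)Y_{j-1}$ for all $j<t$. Then $w_t\le Y_{t-1}$, there is no penalty, and $u_t\le q$ gives $Y_t\ge(1-q)Y_{t-1}>0$. By induction, this holds for all $t$. As $w_t$ and $u_t$ are independent, a second induction shows that $Y_t\in L^1$ and
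\[
\E[Y_t]=\E[Y_{t-1}]-(1-q)^mU(q)\,\E[Y_{t-M}].
\]
Thus $\E[Y_t]$ is non-increasing, and consequently $\E[Y_t]\le\big(1-(1-q)^mU(q)\big)\E[Y_{t-1}]$. The claim follows from \eqref{eq:Gamma}.
\end{proof}

For $m\ge1$ and $q=1/M$, the proposition gives $\rho_m(\nu)\ge U/\e$. This is comparable with $\Lambda_m(\nu)$ unless $\beta$ is small. A second rule, given in Appendix~\ref{A:lower}, covers small $\beta$.

\begin{theorem}\label{T:universal}
For every $d$, every arbitrage-free law $\nu$ on $\R^d$, and every $m\ge0$,
\[
\tfrac18\,\Lambda_m(\nu)\le\rho_m(\nu)\le\Lambda_m(\nu).
\]
\end{theorem}

\subsection{Exact asymptotics}\label{SS:exact}
The factor $8$ cannot be replaced by $1$ in general; see Example~\ref{E:jumps}. It does disappear in the following two regimes. The proofs are in Appendix~\ref{A:exact}.

\begin{theorem}\label{T:exact}
Consider a sequence of pairs $(\nu,m)$ with $m\ge1$ and $U>0$, along which
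\begin{equation}\label{eq:Lindeberg}
MU\to0\qquad\text{and}\qquad\E\big[y^2\ind{My^2>\varepsilon}\big]=o(U)\quad\text{for every }\varepsilon>0.
\end{equation}
Then $\rho_m(\nu)\sim\Lambda_m(\nu)\sim U$ and, for any accompanying sequence of horizons $n$,
\begin{equation}\label{eq:finite}
\log\uG_n(\nu,m)=(1+o(1))\,nU+o(1).
\end{equation}
The hypotheses hold, for an arbitrary choice of $m=m(s)\ge1$, if $\nu$ is the law of $s\mu+\xi$ and $s\downarrow0$. Here $\mu$ is a fixed unit vector, and $\xi$ is a fixed random vector with mean zero and identity covariance matrix.
\end{theorem}

Let $C=\{\lambda\in\R^d:(\lambda X)^-\in L^2\}$, which is a convex cone.

\begin{theorem}\label{T:long}
For fixed $\nu$, the number $\beta_\infty=\inf_{\lambda\in C}\E[(1-\lambda X)^+]$ is positive and
\[
\lim_{m\to\infty}m\rho_m(\nu)=\lim_{m\to\infty}m\Lambda_m(\nu)=\log\frac1{\beta_\infty}.
\]
\end{theorem}

\begin{remark}
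All lower bounds in this paper are achieved by rules, which use only $\nu$, $m$, and past returns. Theorem~\ref{T:upper} applies to an investor who knows the joint law. In the two regimes above, this knowledge therefore does not improve the worst-case rate to first order.
\end{remark}

\section{Economic implications}\label{S:econ}
The proofs for this section are in Appendix~\ref{A:econ}.

\subsection{The critical range of dependence}
Let $d=1$, let $\xi$ have mean $0$ and variance $1$, and let $\nu_s$ be the law of $s+\xi$. Thus $s$ is the one-period Sharpe ratio. Write $\pi(t)=\E[(\xi-t)^+]$ and define $b_s$ by $\pi(b_s)=s$. Capping the noise at $b_s$ would remove exactly the risk premium.

\begin{corollary}\label{C:range}
Let $s\downarrow0$.
\begin{enumerate}[(1)]
\item For every fixed $m\ge0$, one has $\rho_m(\nu_s)/s^2\to1$.
\item Suppose $\xi$ is bounded above or normal, $m=m(s)\ge1$, and $2msb_s\to\alpha\in[0,\infty)$. Then
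\[
\frac{\rho_m(\nu_s)}{s^2}\to
\begin{cases}
1,&\alpha\le1,\\
2/\alpha-1/\alpha^2,&\alpha>1.
\end{cases}
\]
\item Suppose $\P[\xi>t]$ is regularly varying with index $-p$, where $p>2$, and $m$ is as in {\upshape(2)}. Then
\[
\frac{\rho_m(\nu_s)}{s^2}\to\max_{x\ge0}\big\{2x-x^2-2\alpha^{p-1}x^p\big\}.
\]
\end{enumerate}
In each case, if $ns^2\to K\in(0,\infty)$, then $K^{-1}\log\uG_n(\nu_s,m)$ has the same limit.
\end{corollary}

For $\xi=\pm1$ we have $b_s\to1$, which gives \eqref{eq:intro}. Next, consider a Black--Scholes yield process with cumulative squared Sharpe ratio $K$, observed at $n$ equally spaced dates. Here $s=\sqrt{K/n}$ and $b_s\sim\sqrt{\log n}$. If
\[
m\sim\frac\alpha2\sqrt{\frac n{K\log n}},\qquad\alpha\in(0,\infty),
\]
then $\uG_n$ converges to the independent-returns value $\e^K$ exactly when $\alpha\le1$. For $\alpha>1$, the fraction $(1-1/\alpha)^2$ of the exponent is lost.

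When $\P[\xi>t]$ is asymptotic to a multiple of $t^{-p}$, the critical range has the smaller order $s^{-(p-2)/(p-1)}$, and there is a loss for every $\alpha>0$. In all these cases the critical range depends on the tail of the gains and not on that of the losses. The more of the premium is earned in rare good periods, the more of it can be wasted by clustering those periods.

\subsection{L\'evy models}
For this subsection, let $R$ be a square-integrable L\'evy process in $\R^d$ with mean rate $b^R$, Gaussian covariance $c^R$, and L\'evy measure $F^R$. Assume that $\lambda R$ is not a non-decreasing process for any $\lambda\ne0$. This excludes instantaneous arbitrage and redundant assets. Put
\[
\mathfrak g_q(\lambda)=2\lambda b^R-\lambda c^R\lambda^\top+\int\big(\varphi(\lambda x)\wedge q-2\lambda x\big)F^R(\d x),
\qquad\kappa(q)=\sup_\lambda\mathfrak g_q(\lambda).
\]
Then $\mathfrak g_1$ is twice the local expected utility of \cite{CRS}, and $\kappa(1)$ is the continuous-time compounding rate found there. Let $\nu_\Delta$ be the law of $R_\Delta$.

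\begin{corollary}\label{C:Levy}
For every $m$, one has $\limsup_{\Delta\downarrow0}\rho_m(\nu_\Delta)/\Delta\le\kappa(1/M)$. Moreover, the following are equivalent.
\begin{enumerate}[(i)]
\item $\rho_m(\nu_\Delta)/\Delta\to\kappa(1)$ as $\Delta\downarrow0$, for every fixed $m$.
\item There is a maximizer $\hl$ of $\mathfrak g_1$ such that $\hl R$ has no upward jumps.
\end{enumerate}
\end{corollary}

In the jump-diffusion of \cite[Example~4.2]{CRS}, the upward jumps of the optimal portfolio are unbounded, so $\kappa(1/2)<\kappa(1)$. Dependence between neighbouring returns alone then lowers the worst-case rate, and the loss persists as the grid is refined.

\section{Examples}\label{S:ex}
Example~\ref{E:myopic} shows that the lower bounds require a strategy different from the one that is optimal under independence. Example~\ref{E:jumps} shows that the second condition in \eqref{eq:Lindeberg} cannot be dropped.

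\begin{example}\label{E:myopic}
Let $\nu$ be the law on $\{-1,1\}$ with mean $s\in(0,1/4]$. Then $U(1)=U(1/2)=s^2$, with $\hl=s$. The strategy that is optimal for independent returns has shortfall $\prod_{t\le n}(1-sX_t)$. Take an i.i.d.\ sequence and repeat each term twice, which gives a market in $\Mk(\nu,1)$. Every pair of dates multiplies the expected squared shortfall by
\[
\E[(1-sX)^4]=1+2s^2-3s^4>1,
\]
so the expected monotone quadratic utility tends to $-\infty$. On the other hand, $|y|\le s$, so \eqref{eq:Lindeberg} holds as $s\downarrow0$. The rule behind Theorem~\ref{T:exact} therefore compounds at a rate of at least $(1-o(1))s^2$ in every market of $\Mk(\nu,1)$.
\end{example}

\begin{example}\label{E:jumps}
Let $m=1$ and $\nu=(1-\varepsilon)\delta_0+\varepsilon(\frac58\delta_1+\frac38\delta_{-1})$, with $\varepsilon\downarrow0$. The uncapped maximizer is $\hl=1/4$. Since $\varphi(1/4)<1/2$, we have $U(1)=U(1/2)=\varepsilon/16$, and so $MU\to0$ and $\Lambda_1(\nu)\sim\varepsilon/16$.

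Group the dates into consecutive pairs, and declare the pairs active independently with probability $\varepsilon$. Active dates have independent returns with law $\frac58\delta_1+\frac38\delta_{-1}$, and the other dates have return zero. Even if the active dates are known in advance, each of them multiplies the expected squared shortfall by at least $15/16$. Hence
\[
\rho_1(\nu)\le-\frac12\log\Big(1-\varepsilon+\varepsilon\Big(\frac{15}{16}\Big)^2\Big)\sim\frac{31}{32}\,\Lambda_1(\nu).
\]
\end{example}

\section{Related studies}\label{S:lit}

\subsection{Compounding of Sharpe ratios}
MMV preferences are due to Maccheroni, Marinacci, Rustichini, and Taboga \cite{MMRT}. The product formula for the classical Sharpe ratio with independent returns is contained in Li and Ng \cite{LN}. Its monotone version, and the local utility that we cap, come from \cite{CRS}.

For dependent returns with a known law, the classical optimum is described by the opportunity process of \v{C}ern\'y and Kallsen \cite{CK}. Recently, \v{C}ern\'y and Ruf \cite[Corollary~4.7]{CR} have removed independence from the integrability theorem of \cite{CRS}. That result concerns the local optimizer and not the compounding formula. We are not aware of earlier work on the worst-case dynamic Sharpe ratio, classical or monotone, over $m$-dependent returns with given marginals.

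\subsection{Uncertain serial dependence}
Lo \cite{Lo} computes the effect of serial correlation on the Sharpe ratio of time-aggregated returns. Choi, Rujeerapaiboon, and Jiang \cite{CRJ} study the worst-case growth of fixed-mix portfolios under autocorrelation. In both papers the portfolio does not adapt to the path. Kardaras and Robertson \cite{KR} do allow dynamic strategies, but they study logarithmic growth in continuous models with a given covariance structure and invariant density.

\subsection{Methods}
Several ingredients of the proofs are known in other settings.
\begin{itemize}
\item The recursion in Proposition~\ref{P:delay} is that of the independence polynomial of a power of a path. Its positivity is proved by the induction familiar from the Lov\'asz local lemma; see Shearer \cite{Sh} and Scott and Sokal \cite{SS}.
\item Stopping $m$ steps after a stopping time in order to recover Wald's identity, as in Appendix~\ref{A:exact}, is an idea of Janson \cite{J}.
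\item Inequality \eqref{eq:H} is an elementary pathwise martingale inequality, in the spirit of \cite{BS}.
\item The runs in Appendix~\ref{A:upper} come from the classical moving-extremum example of clustering in $m$-dependent sequences; cf.\ Newell \cite{N}.
\end{itemize}
Betting with a time lag also arises in forecast evaluation. Henzi and Ziegel \cite{HZ} handle it by averaging over subsequences of well-separated dates.

\section{Conclusions}\label{S:concl}
For identically distributed returns, dependence of range $m$ acts on the worst-case compounding rate as a cap of $1/(m+1)$ on the local utility. This holds within a factor of $8$ for all arbitrage-free marginal laws, and with asymptotic equality in the regimes of Theorems~\ref{T:exact} and~\ref{T:long}. We have not determined $\rho_m(\nu)$ exactly for a general fixed pair $(\nu,m)$, and the constant $8$ has not been optimized. The upper bounds also apply to the classical Sharpe ratio. The lower bounds use free disposal and are claimed only for the monotone one.

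\appendix

\section{Unfavourable markets}\label{A:upper}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
Step 1: splitting the marginal law. Let $\mathcal H=\{h\in L^\infty(\nu):0\le h\le1\}$, a weak$^*$ compact convex set, and let
\[
F(h,\lambda)=\E\big[h(X)\big(1-M\varphi(\lambda X)\big)\big].
\]
On $\mathcal H\times C$, the function $F$ is finite, affine and weak$^*$ continuous in $h$, and convex in $\lambda$. Under these conditions, Fan's minimax theorem \cite[Theorem~2]{Fan} gives the first equality in
\[
\max_{h\in\mathcal H}\inf_{\lambda\in C}F(h,\lambda)=\inf_{\lambda\in C}\max_{h\in\mathcal H}F(h,\lambda)
=\inf_{\lambda\in C}\E\big[(1-M\varphi(\lambda X))^+\big]=\beta .
\]
The last equality uses $\hl\in C$, which follows from Lemma~\ref{L:U}.

Let $h_0$ attain the maximum on the left. For $\delta\in(0,1/2)$, put $h=(1-2\delta)h_0+\delta$, so that $\delta\le h\le1-\delta$. Since $1-M\varphi\ge-m$,
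\begin{equation}\label{eq:betaprime}
F(h,\lambda)\ge\beta':=(1-2\delta)\beta-\delta m
\end{equation}
for $\lambda\in C$. For $\lambda\notin C$ we have $F(h,\lambda)=\infty$, because $h\ge\delta$. Thus \eqref{eq:betaprime} holds on $\R^d$. Choose $\delta$ so small that $\beta'\ge\beta\e^{-M\varepsilon}$.

Define $a=\E[h(X)]\in(0,1)$, the laws $\nu'=h\nu/a$ and $\nu''=(1-h)\nu/(1-a)$, and
\[
\gamma=\inf_{\lambda\in\R^d}\int\big((1-\lambda x)^+\big)^2\nu'(\d x)\in[0,1].
\]
As $1-M\varphi(x)=M((1-x)^+)^2-m$, inequality \eqref{eq:betaprime} says that $a(M\gamma-m)\ge\beta'$. Bernoulli's inequality $\gamma^M\ge M\gamma-m$ now gives
\begin{equation}\label{eq:agamma}
a\gamma^M\ge\beta'.
\end{equation}

Step 2: the market. Take independent variables $I_t,X_t',X_t''$, $t\in\mathbb Z$, where $I_t$ is Bernoulli with mean $a^{1/M}$, $X'_t$ has law $\nu'$, and $X''_t$ has law $\nu''$. Set
\[
X_t=\begin{cases}X_t',&\text{if }I_{t-m}=\cdots=I_t=1,\\ X_t'',&\text{otherwise.}\end{cases}
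\]
This sequence is stationary and $m$-dependent, with marginal law $a\nu'+(1-a)\nu''=\nu$. The law of $(X_1,\ldots,X_n)$ is a finite mixture of product measures, each equivalent to $\nu^{\otimes n}$. This proves (1).

Step 3: the bound. With probability $a^{(n+m)/M}$, all of $I_{1-m},\ldots,I_n$ equal one. Conditionally on this event, $X_1,\ldots,X_n$ are i.i.d.\ with law $\nu'$; write $\E'$ for the corresponding expectation. Let $L$ be the shortfall of any strategy $\vartheta$. On $\{L_{t-1}>0\}$,
\[
L_t=L_{t-1}\big(1-\vartheta_tX_t/L_{t-1}\big)^+ .
\]
Hence $\E'[L_t^2\mid\F_{t-1}]\ge\gamma L_{t-1}^2$ everywhere. By \eqref{eq:agamma} and $\gamma\le1$,
\[
\E[L_n^2]\ge a^{(n+m)/M}\gamma^n\ge(a\gamma^M)^{(n+m)/M}\ge(\beta\e^{-M\varepsilon})^{(n+m)/M}.
\]
This proves (2).
\end{proof}

\section{Trading with delayed stakes}\label{A:lower}

\begin{lemma}\label{L:blocks}
Suppose an $N$-period rule has shortfall $L$ with $\E[L_N^2]\le\chi$ in every market of $\Mk(\nu,m)$. Suppose also that $\max_{t\le N}\E[L_t^2]$ is bounded over these markets. Then $\uG_n(\nu,m)\ge\chi^{-\lfloor n/(N+m)\rfloor}$ for all $n$.
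\end{lemma}

\begin{proof}
Apply the rule on $\lfloor n/(N+m)\rfloor$ blocks of $N$ periods, separated by $m$ idle periods. In each block, multiply the positions by the shortfall at the start of the block. The final shortfall is the product of the shortfalls of the unscaled copies of the rule.

Suppose a block ends at time $T$, and let $A\in\F_T$ have positive probability. For $t\ge1$, the return $X_{T+m+t}$ is independent of $\F_{T+t-1}$, which contains $A$. Under $\P[\,\cdot\mid A]$, the sequence $(X_{T+m+t})_{t\ge1}$ with its own filtration is therefore a market in $\Mk(\nu,m)$. It follows that both hypotheses hold for the next block conditionally on $\F_T$. Induction over the blocks gives admissibility and the stated bound.
\end{proof}

Whenever we use this lemma, the rule is a constant multiple of one from Lemma~\ref{L:track}, with $y_t\in L^2$, $w\le1$, and $Y$ bounded below by a positive constant. The second hypothesis then follows directly from \eqref{eq:Y}.

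\begin{proof}[Proof of Theorem~\ref{T:universal}]
In view of Theorem~\ref{T:upper} and \eqref{eq:CRS}, only the lower bound for $m\ge1$ remains. Write $x=\log(1/\beta)=M\Lambda_m(\nu)$; we may assume $x>0$. Since $(1-1/M)^m\ge1/\e$, Proposition~\ref{P:delay} gives
\[
\rho_m(\nu)\ge\frac U\e=\frac{1-\e^{-x}}{\e x}\,\Lambda_m(\nu).
\]
The last fraction decreases in $x$ and exceeds $1/8$ at $x=5/2$.

Now let $x\ge5/2$. Apply Lemma~\ref{L:track} to the variables \eqref{eq:yu}, with $w_t=1/2$ for $M$ periods. Since $u_t\le1/M$, we have $Y_t\ge1/2$, and there is no penalty. Thus $Y_M=(1+v)/2$, where
\[
v=1-\sum_{t\le M}u_t\ge0,\qquad\E[v]=\beta .
\]
Multiply this strategy by $(1-2^{-1/2})^{-1}$. Its terminal shortfall is then at most
\[
\frac{\sqrt{1+v}-1}{\sqrt2-1}\le\frac{\sqrt v}{\sqrt2-1}\le\sqrt{6v}.
\]
Lemma~\ref{L:blocks} with $N=M$ and $\chi=6\beta<1$ yields
\[
\rho_m(\nu)\ge\frac{x-\log6}{2x}\,\Lambda_m(\nu).
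\]
This fraction increases in $x$ and exceeds $1/8$ at $x=5/2$.
\end{proof}

\section{Exact asymptotics}\label{A:exact}

The rule in Proposition~\ref{P:delay} loses a factor $\e$ because it always guards against a long run of gains. The next rule keeps the stake close to $1$ and withdraws it $m$ periods after such a run is detected. A small trend-following position pays for the penalty incurred in the meantime.

\begin{proof}[Proof of Theorem~\ref{T:exact}]
Since $MU\to0$, we have $\Lambda_m(\nu)\sim U$ and $m\Lambda_m(\nu)\to0$. Theorem~\ref{T:upper} gives the upper bounds. For the lower bounds, fix $\eta\in(0,1/14)$ and let $N=\lceil m/\eta\rceil\le M/\eta$. By \eqref{eq:Lindeberg}, $NU\to0$, and far enough along the sequence,
\begin{equation}\label{eq:small}
NU\le\eta^3/2,\qquad\E\big[y^2\ind{My^2>\eta^4/2}\big]\le\eta^2U .
\end{equation}

Step 1: the rule. Put $\theta=1-4\eta$ and
\[
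S_t=u_1+\cdots+u_t,\qquad\tau=\inf\{t\ge1:S_t>\eta\},\qquad\sigma=(\tau+m)\wedge N.
\]
For $t\le N$, use Lemma~\ref{L:track} with the variables \eqref{eq:yu} and the stakes
\[
w_t=\theta\ind{t\le\sigma}+2\eta S_{t-1}^+\ind{t\le\tau}.
\]
With $H_t=\sum_{j\le t\wedge\tau}2S_{j-1}^+u_j$, we have $Y_N=Y_\sigma$ and
\begin{equation}\label{eq:Ysum}
Y_t=1-\theta S_t-\eta H_t+\sum_{j\le t}w_j\Big(\frac{w_j}{Y_{j-1}}-1\Big)^+y_j^2,\qquad t\le\sigma .
\end{equation}

Step 2: pathwise estimates. For $j\le\tau$, let $D_j=(S_j^+)^2-(S_{j-1}^+)^2-2S_{j-1}^+u_j$. By convexity, $D_j\ge0$. If $y_j\ge-1$, then $D_j\le u_j^2\le9y_j^2$. If $y_j<-1$, then $-3y_j^2\le u_j<0$, and $D_j\le2\eta|u_j|\le9y_j^2$. Summation gives
\begin{equation}\label{eq:H}
(S_{t\wedge\tau}^+)^2-9\sum_{j\le t\wedge\tau}y_j^2\le H_t\le(S_{t\wedge\tau}^+)^2 .
\end{equation}

Recall that $u_t\le1/M\le1/2$ and $S_t\le\eta$ for $t<\tau$. Hence, for $t\le\sigma$, we have $S_t\le1+\eta$ and $S_{t\wedge\tau}\le1$. By induction, \eqref{eq:Ysum} and \eqref{eq:H} give
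\[
Y_t\ge1-(1-4\eta)(1+\eta)-\eta\ge\eta ,
\]
so the rule is well defined. For $t\le\tau\wedge N$, they give
\[
w_t\le1-4\eta+2\eta^2\le1-\eta-\eta^3\le Y_{t-1},
\]
so there is no penalty up to time $\tau$.

There are at most $m$ dates with $\tau<t\le\sigma$, and none unless $\tau<N$. On each of them the penalty is at most $y_t^2/\eta$. The total penalty is therefore at most
\[
\frac{\eta^3}2\ind{\tau<N}+\frac1\eta\sum_{t\le\sigma}y_t^2\ind{My_t^2>\eta^4/2}.
\]
By \eqref{eq:H}, we also have $\eta H_\sigma\ge\eta^3\ind{\tau<N}-9\eta\sum_{t\le\sigma}y_t^2$. Substituting both estimates in \eqref{eq:Ysum}, we obtain
\begin{equation}\label{eq:path}
Y_N\le1-\sum_{t\le\sigma}\zeta_t-\frac{\eta^3}2\ind{\tau<N},\qquad
\zeta_t=\theta u_t-9\eta y_t^2-\frac1\eta\,y_t^2\ind{My_t^2>\eta^4/2}.
\end{equation}

Step 3: expectations. Lemma~\ref{L:U} and \eqref{eq:small} give $\E[\zeta_t]\ge\bar U:=(1-14\eta)U$. For $t\le N$, the event $\{t\le\sigma\}=\{\tau>t-M\}$ belongs to $\F_{t-M}$, so it is independent of $\zeta_t$. Hence
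\[
\E\Big[\sum_{t\le\sigma}\zeta_t\Big]\ge\bar U\,\E[\sigma]\ge N\bar U\,\P[\tau\ge N].
\]
Since $\eta^3/2\ge N\bar U$, inequality \eqref{eq:path} yields $\E[Y_N]\le1-N\bar U$ in every market of $\Mk(\nu,m)$. By Lemma~\ref{L:blocks} and $m\le\eta N$,
\[
\log\uG_n(\nu,m)\ge N\bar U\Big(\frac n{N+m}-1\Big)\ge\frac{1-14\eta}{1+\eta}\,nU-NU
\]
for all $n$. As $\eta$ was arbitrary, this proves \eqref{eq:finite} and $\rho_m(\nu)\sim U$.

Step 4: vanishing drift. Let $X=s\mu+\xi$. By compactness of the unit sphere, there is $\delta>0$ such that $\E[(\lambda X)^-]\ge\delta|\lambda|$ for all $\lambda$ and all small $s$. In particular, Assumption~\ref{A:NA} holds. Also $U>0$, because the objective in \eqref{eq:U} has derivative $2s$ at zero in the direction $\mu$.

From $0\le\E[y]\le1/M-\delta|\hl|$ we get $|\hl|\le1/(\delta M)$. Together with Lemma~\ref{L:U}, this gives
\begin{equation}\label{eq:apriori}
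\delta^2|\hl|^2\le\E[y^2]\le U\le2\E[y]\le2s|\hl|\le\frac{2s}{\delta M}.
\end{equation}
Thus $MU\to0$ and $M|\hl|^2\to0$, uniformly in $m\ge0$. Since $|y|\le|\hl||X|$ and $|X|\le1+|\xi|\in L^2$,
\[
\E\big[y^2\ind{My^2>\varepsilon}\big]\le\frac U{\delta^2}\,\E\Big[|X|^2\ind{M|\hl|^2|X|^2>\varepsilon}\Big]=o(U).
\]
This verifies \eqref{eq:Lindeberg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:long}]
As in Lemma~\ref{L:U}, the function $\lambda\mapsto\E[(1-\lambda X)^+]$ attains a positive minimum on $\R^d$, so $\beta_\infty>0$. From $\varphi(x)\le2x$ and $\hl\in C$ we get $\beta\ge\beta_\infty$. By Theorem~\ref{T:upper},
\[
m\rho_m(\nu)\le m\Lambda_m(\nu)\le\log(1/\beta_\infty).
\]

For the converse, fix $\lambda_0\in C$, $\delta\in(0,1)$, and an integer $N\ge1$. Apply Lemma~\ref{L:track} for $N$ periods with $\lambda=\lambda_0/(2N)$, $c=1/(2N)$, and $w_t=1-\delta$. Then $u_t\le1/N$, so $Y_t\ge\delta$ and
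\[
Y_t-Y_{t-1}\le-2(1-\delta)y_t+y_t^2/\delta .
\]
Since $2Ny_t=(\lambda_0X_t)\wedge1=1-(1-\lambda_0X_t)^+$, it follows that
\[
\E[Y_N]\le\chi:=\delta+(1-\delta)\E[(1-\lambda_0X)^+]+\frac{\E[((\lambda_0X)\wedge1)^2]}{4N\delta}.
\]
The bound $\chi$ does not depend on $m$. Lemma~\ref{L:blocks} gives $\liminf_{m\to\infty}m\rho_m(\nu)\ge\log(1/\chi)$. Now let $N\to\infty$, then $\delta\downarrow0$, and optimize over $\lambda_0\in C$.
\end{proof}

\section{Economic implications}\label{A:econ}

\begin{proof}[Proof of Corollary~\ref{C:range}]
By Theorem~\ref{T:exact}, or by \eqref{eq:CRS} if $m=0$, it suffices to find the limit of $U/s^2$. Write $c=c_{1/M}$. For $\lambda=xs$ with $x>0$,
\[
\frac1{s^2}\,\E\Big[\varphi(\lambda X)\wedge\frac1M\Big]=2x-x^2\,\E\Big[\Big(X\wedge\frac c\lambda\Big)^2\Big]-2xP_s(x),
\qquad P_s(x)=\frac1s\,\pi\Big(\frac c{xs}-s\Big).
\]
The second moment on the right is always at most $1+s^2$. At the maximizer, $0<x\le2/\delta^2$ by $0<U\le2s\hl$ and \eqref{eq:apriori}. There, $\E[y]\ge0$ means that $\E[(X-c/\hl)^+]\le s$. As $(X-c/\hl)^+\le1+|\xi|$, this variable tends to zero in $L^2$, and the second moment tends to $1$. Consequently,
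\begin{equation}\label{eq:profile}
\frac U{s^2}=\sup_{0<x\le2}\big\{2x-x^2-2xP_s(x)\big\}+o(1).
\end{equation}
Here we used that the expression in braces is negative for $x>2$. Each $P_s$ is non-negative and non-decreasing.

We have $t\pi(t)\le\E[\xi^2\ind{\xi>t}]\to0$ as $t\to\infty$. For fixed $m$, this gives $P_s(x)\to0$, which proves (1). It also gives $sb_s=b_s\pi(b_s)\to0$.

Suppose $2msb_s\to\alpha>0$. Then $m\to\infty$ and $c\sim1/(2m)$. Since $b_s$ is bounded away from zero,
\[
\frac c{xs}-s\sim\frac{b_s}{\alpha x}.
\]
If $\xi$ is bounded above or normal, $\pi(tb_s)/\pi(b_s)$ tends to $0$ for $t>1$ and to $\infty$ for $0<t<1$. Hence $P_s(x)\to0$ for $x<1/\alpha$ and $P_s(x)\to\infty$ for $x>1/\alpha$. By monotonicity of $P_s$, the supremum in \eqref{eq:profile} tends to $\max_{0\le x\le1/\alpha}(2x-x^2)$. This is the limit in (2).

In case (3), $\pi$ is regularly varying with index $1-p$ by Karamata's theorem. Thus $P_s(x)\to(\alpha x)^{p-1}$, uniformly on $(0,2]$ by monotonicity, and the claim follows from \eqref{eq:profile}.

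Finally, if $\alpha=0$, then $(c/(xs)-s)/b_s\to\infty$. In both (2) and (3) this gives $P_s(x)\to0$, and the limit is $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:Levy}]
We use three known facts.
\begin{enumerate}[(a)]
\item A real L\'evy process that is a.s.\ non-negative at one positive time is non-decreasing \cite[Theorem~24.11]{Sato}. Hence $\nu_\Delta$ satisfies Assumption~\ref{A:NA}.
\item Under our assumption on $R$, one has $\mathfrak g_1(t\lambda)\to-\infty$ as $t\to\infty$ for each $\lambda\ne0$ \cite[Step~2 in the proof of Proposition~2.10]{CRS}. The finite concave functions $\mathfrak g_q\le\mathfrak g_1$ therefore have compact superlevel sets.
\item For a square-integrable real L\'evy process $Z$, the measures $\Delta^{-1}x^2\,\P[Z_\Delta\in\d x]$ converge weakly to $c^Z\delta_0+x^2F^Z(\d x)$ as $\Delta\downarrow0$; see \cite[Chapter~XVII]{Feller}.
\end{enumerate}
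The function $(\varphi(x)\wedge q-2x)/x^2$ is bounded and continuous, and equals $-1$ near zero. By (c), applied to $Z=\lambda R$,
\[
\Delta^{-1}\E[\varphi(\lambda R_\Delta)\wedge q]\to\mathfrak g_q(\lambda),\qquad\lambda\in\R^d .
\]
Pointwise convergence of finite concave functions is locally uniform. By (b), the limit is negative on a large sphere. For small $\Delta$, the approximating functions are then negative on and outside that sphere, since they are concave and vanish at zero. Hence the maxima converge, that is, $U(q)/\Delta\to\kappa(q)$ for the laws $\nu_\Delta$.

Proposition~\ref{P:delay} and Theorem~\ref{T:upper} now give, for all $q\in(0,1)$,
\[
(1-q)^m\kappa(q)\le\liminf_{\Delta\downarrow0}\frac{\rho_m(\nu_\Delta)}\Delta
\le\limsup_{\Delta\downarrow0}\frac{\rho_m(\nu_\Delta)}\Delta\le\kappa(1/M)\le\kappa(1).
\]
If (ii) holds, then $\kappa(q)=\kappa(1)$ for all $q$, and (i) follows on letting $q\downarrow0$.

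If (i) holds, the sets $\{\lambda:\mathfrak g_{1/M}(\lambda)\ge\kappa(1)\}$, $M\ge1$, are non-empty, compact, and decreasing. Any $\hl$ in their intersection maximizes $\mathfrak g_1$ and satisfies
\[
\int\big(\varphi(\hl x)-1/M\big)^+F^R(\d x)=\mathfrak g_1(\hl)-\mathfrak g_{1/M}(\hl)=0
\]
for all $M$. Hence $F^R(\{x:\hl x>0\})=0$, which is (ii).
\end{proof}

\end{document}
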